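# Short Proofs of the Recovery Theorems for Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives short, self-contained proofs of the three major results in Tropp's "Greed is good," with the original hypotheses and constants. The approximation guarantee for orthogonal matching pursuit (OMP) follows from one chain of scalar inequalities, written at the first step where the algorithm errs. The coherence criteria for exact recovery, including the one for unions of bases, follow by adding up the normal equations. No operator norm, Neumann series, or singular value appears.**

**The same chain also proves more. Under Tropp's hypothesis, the error after $m$ steps of OMP is at most $17$ times the optimal $m$-term error, for every $m$.**

***Index Terms*—Basis pursuit (BP), cumulative coherence, orthogonal matching pursuit (OMP), sparse approximation.**

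## I. Introduction

In an orthonormal basis, the correlation of a signal with a basis vector equals the corresponding coefficient, so a greedy search finds the best $m$ terms. In a redundant dictionary, correlations and coefficients differ. Tropp [1] showed that greedy search remains reliable when the atoms are weakly correlated. He controlled the difference by estimating the inverse of a Gram matrix and, for general signals, its smallest eigenvalue.

Neither estimate is needed. Comparing correlations with coefficients directly, by the triangle inequality, gives exactly the same constants.

### A. Major Results

The main result of [1] comes in three parts, whose lettering we keep. Let $\Phi$ be a matrix whose columns are linearly independent atoms, and let $\Phi^+=(\Phi^*\Phi)^{-1}\Phi^*$. These atoms satisfy the *Exact Recovery Condition* if

$$\|\Phi^+\psi\|_1<1\quad\text{for every other atom }\psi. \tag{ERC}$$

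*Theorem A (Tropp):* If the atoms in a sparsest representation of a signal satisfy (ERC), then OMP and BP both recover that representation. If each sparsest representation of the signal satisfies (ERC), there is only one.

This is contained in Theorem 3.1. The statement in [1] speaks of "the" optimal representation. Remark 3.2 shows why its uniqueness clause must be read as above.

The second part tests (ERC) using the coherence $\mu$ or the cumulative coherence $\mu_1$.

*Theorem B (Tropp):* Every sparsest representation with at most $m$ terms satisfies (ERC) if

$$\mu_1(m-1)+\mu_1(m)<1,$$

and in particular if $m<\frac12(\mu^{-1}+1)$. For a union of $J\ge2$ orthonormal bases, it also suffices that

$$m\mu<\sqrt2-1+\frac1{2(J-1)}.$$

See Theorem 3.3 and Corollary 3.5. The third part concerns an arbitrary signal $s$. Let $a_m$ be the approximant after $m$ steps of OMP, and let $a_{\rm opt}$ be a best $m$-term approximant.

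*Theorem C (Tropp):* If $\mu_1(m)\le\frac13$, then

$$\|s-a_m\|_2\le\sqrt{1+6m}\,\|s-a_{\rm opt}\|_2 .$$

This is Corollary 4.2. The substantial simplifications are in Theorems B and C. The known proof of Theorem A is already brief, and we only trim it.

Our argument also removes the growth in $m$.

*Theorem D:* If $\mu_1(m)\le\frac13$, then $\|s-a_m\|_2\le17\,\|s-a_{\rm opt}\|_2$.

This supplement is Corollary 4.5. The proofs of Theorems A–C do not use it.

## II. Background

### A. Definitions

We work in $\mathbb C^d$ with the inner product $\langle s,x\rangle=x^*s$. A *dictionary* is a spanning family of $N$ unit vectors $\varphi_\omega$, called *atoms*. We identify atoms with their indices and take $1\le m\le N$. A *representation* of $s$ expresses it as a linear combination of atoms. The atoms in a sparsest representation are independent, since otherwise one could be eliminated.

### B. Algorithms

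OMP starts from $a_0=0$. Given the residual $r_k=s-a_k\neq0$, it selects an atom maximizing $|\langle r_k,\varphi_\omega\rangle|$. It then takes $a_{k+1}$ to be the orthogonal projection of $s$ onto the span of all atoms selected so far. If the residual vanishes, the algorithm stops and all later approximants equal $s$. Our results hold however ties are broken.

The residual norms never increase. Moreover, no atom is selected twice: a nonzero residual is orthogonal to the selected atoms, but not to the whole dictionary.

BP returns a representation whose coefficients have the least $\ell_1$ norm.

### C. Coherence

The *cumulative coherence* is

$$\mu_1(n)=\max_{|\Lambda|\le n,\ \omega\notin\Lambda}\ \sum_{\lambda\in\Lambda}|\langle\varphi_\lambda,\varphi_\omega\rangle| ,$$

and the *coherence* is $\mu=\mu_1(1)$. Clearly $\mu_1$ is nondecreasing and $\mu_1(n)\le n\mu$.

Let $v=\sum_\lambda c_\lambda\varphi_\lambda$, where unused atoms have coefficient zero. For every $\omega$, the triangle inequality gives

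$$|\langle v,\varphi_\omega\rangle-c_\omega|\le\sum_{\lambda\ne\omega}|c_\lambda|\,|\langle\varphi_\lambda,\varphi_\omega\rangle|. \tag{1}$$

This is our basic tool.

### D. Related Work

The results mentioned here serve for comparison and credit. None is assumed in the proofs.

*1) Exact Recovery:* Our proof of Theorem A is that of [1], without its operator norms, auxiliary lemma, and case analysis of column norms. The BP half is essentially the usual derivation of the null space property from (ERC); see Foucart and Rauhut [3].

*2) Coherence Criteria:* Tropp proves the first part of Theorem B with a Neumann series. The proof for unions of bases is deferred to the report [2]. Li and Zhong [5] follow that proof and extend it. The argument majorizes a Neumann series entrywise, inverts a block matrix, and sums a second series for a rank-one correction.

We use instead the kind of summation that Gribonval and Nielsen [4] applied to null vectors in their analysis of BP (see also [3, Ch. 5]). Applied to the projection of an atom, it gives the stronger conclusion (ERC) directly. The thresholds in Section III-C are due to [4].

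*3) General Signals:* Theorem C improves a theorem of Gilbert, Muthukrishnan, and Strauss [6]. Its proof in [1] splits a ratio of correlations into two parts. One is bounded through the pseudoinverse, norm duality, and a Neumann series. The other is bounded through a least singular value and Gershgorin's theorem. Gribonval and Vandergheynst [7] extend this analysis to matching pursuit.

Our proof replaces all of these steps with two familiar devices. The first is to test a residual against the atom with the largest coefficient. This is used for support identification by Donoho, Elad, and Temlyakov [8], in [3, Ch. 5], and in the recent work [9]. The second is to bound a squared norm by a coefficient sum times a largest correlation, as in DeVore and Temlyakov [10] and in [7]. A related passage from correlations to norms appears in [11, Sec. 4]. Our observation is that, at the first wrong step, the first device bounds *both* factors in the second, and their product is exactly Tropp's constant. We know of no earlier proof that obtains his theorem in this way.

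*4) Constant Factors:* Livshitz [12] proved $\|s-a_{2m}\|_2\le3\|s-a_{\rm opt}\|_2$ when $m\mu\le\frac1{20}$. Bounds for other greedy algorithms appear in [13], [14]. We have not found Theorem D, which needs no extra iterations, in the literature. Its comparison of missed atoms with wrongly chosen ones is borrowed from the theory of greedy bases [15].

## III. Exactly Sparse Signals

In this section, $\Lambda$ is a set of independent atoms, $\Phi$ is their matrix, and $V$ is their span. For an atom $\psi$ outside $\Lambda$, write

$$z=\Phi^+\psi,\qquad\theta=\|z\|_1 .$$

Thus $\Phi z$ is the orthogonal projection of $\psi$ onto $V$, and (ERC) says that $\theta<1$ for every such $\psi$.

### A. Recovery via OMP and BP

*Theorem 3.1 (Exact Recovery):* Suppose that $\Lambda$ satisfies (ERC) and $s=\Phi b$. Then OMP finds this representation within $|\Lambda|$ steps, and every other representation has strictly larger $\ell_1$ norm. In particular, at most one representation of a signal satisfies (ERC).

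*Proof:* If $r\in V$ is nonzero, then $M=\max_{\lambda\in\Lambda}|\langle r,\varphi_\lambda\rangle|$ is positive, and every outside atom obeys

$$|\langle r,\psi\rangle|=|\langle r,\Phi z\rangle|\le\theta M<M .$$

So a residual in $V$ leads to a selection in $\Lambda$, and hence to another residual in $V$. Since selections do not repeat, the residual vanishes within $|\Lambda|$ steps. By independence, the coefficients found are $b$.

Next, apply $\Phi^+$ to any representation $s=\Phi x+\sum_{\psi\notin\Lambda}y_\psi\psi$ to get

$$b=x+\sum_{\psi\notin\Lambda}y_\psi\,\Phi^+\psi .$$

If $y=0$, then $x=b$. Otherwise (ERC) gives $\|b\|_1<\|x\|_1+\|y\|_1$. The last assertion holds because there cannot be two strict minimizers. □

*Remark 3.2:* Assuming (ERC) for just one sparsest representation does not exclude a second. In $\mathbb C^3$, take the atoms $(1,0,0)$, $(0,1,0)$, and $(1,1,\pm2)/\sqrt6$. The signal $(1,1,0)$ is parallel to no atom. It is a combination of the first two atoms and also of the last two. Yet the first pair satisfies (ERC), with $\theta=2/\sqrt6$. The uniqueness argument in [1, Sec. III-E] assumes (ERC) for all $m$-term representations, and Theorem 3.1 covers that case.

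### B. The Cumulative Coherence Criterion

The normal equations say that $\langle\Phi z,\varphi_\lambda\rangle=\langle\psi,\varphi_\lambda\rangle$ for $\lambda\in\Lambda$. By (1),

$$|z_\lambda|\le|\langle\psi,\varphi_\lambda\rangle|+\sum_{\kappa\in\Lambda\setminus\{\lambda\}}|z_\kappa|\,|\langle\varphi_\kappa,\varphi_\lambda\rangle|. \tag{2}$$

*Theorem 3.3:* If $|\Lambda|\le m$ and $\mu_1(m-1)+\mu_1(m)<1$, then (ERC) holds. In particular, $(2m-1)\mu<1$ suffices.

*Proof:* Summing (2) over $\lambda$ gives $\theta\le\mu_1(m)+\mu_1(m-1)\,\theta$. If $\theta\ge1$, the right side is less than $\theta$, a contradiction. □

### C. Unions of Bases

*Theorem 3.4:* Let the dictionary be a union of $J\ge2$ orthonormal bases. Suppose that $\Lambda$ has $p_j$ atoms in the $j$th basis, where $0\le p_1\le\dots\le p_J$. Then (ERC) holds if

$$\sum_{j=2}^J\frac{\mu p_j}{1+\mu p_j}<\frac1{2(1+\mu p_1)}. \tag{3}$$

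*Proof:* Put $w_j=\mu p_j/(1+\mu p_j)$ and $W=\sum_{j=1}^J w_j$. Then (3) reads $(W-w_1)+W<1$.

Let $\psi$ belong to basis $l$, and let $\theta_j$ be the part of the sum $\theta=\sum|z_\lambda|$ that comes from basis $j$. Distinct atoms in one basis are orthogonal, so summing (2) over the $p_j$ atoms from basis $j$ gives

$$\theta_j\le\mu p_j(1-\delta_{jl}+\theta-\theta_j),\qquad\text{that is,}\qquad\theta_j\le w_j(1-\delta_{jl}+\theta).$$

Here $\delta_{jl}$ is the Kronecker delta. Sum over $j$ and use $w_l\ge w_1$ to obtain $\theta\le(W-w_1)+W\theta$. As before, this rules out $\theta\ge1$. □

*Corollary 3.5:* In the same setting, (ERC) holds if $\mu|\Lambda|<\sqrt2-1+\frac1{2(J-1)}$.

*Proof:* Set $n=J-1$, $y=\mu(p_2+\dots+p_J)$, and $u=1+\mu p_1-\frac1{2n}$. By hypothesis, $0<y+u<\sqrt2$, so $2yu\le\frac12(y+u)^2<1$. Equivalently, $2y(1+\mu p_1)<1+y/n$. Since $x/(1+x)$ is concave,

$$\sum_{j=2}^J\frac{\mu p_j}{1+\mu p_j}\le\frac y{1+y/n}<\frac1{2(1+\mu p_1)} .$$

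This is (3). □

## IV. Arbitrary Signals

### A. The Approximation Guarantee

Now let $\Lambda$ be a set of $m$ atoms whose span $V$ contains $a_{\rm opt}$. The optimal error $e=s-a_{\rm opt}$ is orthogonal to $V$. Write $\varepsilon=\|e\|_2$.

*Theorem 4.1 (General Recovery):* Let $\mu_1(m)\le\nu<\frac12$. If $a_k\in V$ and OMP next selects an atom outside $\Lambda$, then

$$\|r_k\|_2^2\le\left[1+\frac{m(1-\nu)}{(1-2\nu)^2}\right]\varepsilon^2. \tag{4}$$

This is the contrapositive of [1, Th. 4.2]. We first deduce Theorem C from it.

*Corollary 4.2:* If $\mu_1(m)\le\nu<\frac12$, then $\|r_m\|_2^2$ is at most the right side of (4). For $\nu=\frac13$, that bound is $(1+6m)\varepsilon^2$.

*Proof:* If the first $m$ steps never leave $\Lambda$, then OMP either stops with zero residual or selects all of $\Lambda$. In both cases $\|r_m\|_2\le\varepsilon$. Otherwise, apply (4) at the first selection outside $\Lambda$, and recall that residual norms never increase. □

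### B. Proof of Theorem 4.1

*Proof:* Write $r_k=e+v$ with $v=\sum_{\lambda\in\Lambda}c_\lambda\varphi_\lambda$, and set

$$t=\max_{\lambda\in\Lambda}|c_\lambda|,\qquad M=\max_{\lambda\in\Lambda}|\langle v,\varphi_\lambda\rangle|=\max_{\lambda\in\Lambda}|\langle r_k,\varphi_\lambda\rangle| .$$

If $\psi$ is the selected atom, then

$$(1-\nu)\,t\ \le\ M\ \le\ |\langle r_k,\psi\rangle|\ \le\ \nu t+\varepsilon. \tag{5}$$

The first inequality is (1) at a largest coefficient. The second is the greedy rule. The third is (1) at $\psi$, together with $|\langle e,\psi\rangle|\le\varepsilon$.

The two ends of (5) give $t\le\varepsilon/(1-2\nu)$, and then $M\le(1-\nu)\varepsilon/(1-2\nu)$. Therefore

$$\|r_k\|_2^2-\varepsilon^2=\|v\|_2^2=\sum_{\lambda\in\Lambda}c_\lambda\langle\varphi_\lambda,v\rangle\le m\,tM\le\frac{m(1-\nu)}{(1-2\nu)^2}\,\varepsilon^2. \qquad\square$$

*Remark 4.3:* Weak OMP accepts any atom whose correlation is at least $\alpha$ times the maximum. The chain becomes $\alpha(1-\nu)t\le\alpha M\le\nu t+\varepsilon$. The same proof then replaces $1-2\nu$ in (4) by $\alpha-(1+\alpha)\nu$, provided this number is positive. This gives [1, Cor. 4.5].

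### C. A Factor Independent of $m$

Theorems A–C are now proved. To go further, we write the chain at several wrong steps.

*Theorem 4.4:* Let $1\le p\le m$ be an integer, and let $\mu_1(m+p-1)\le\eta<\frac12$. Then

$$\|r_m\|_2^2\le\frac mp\cdot\frac{1+\eta}{(1-\eta)(1-2\eta)^2}\,\varepsilon^2. \tag{6}$$

*Proof:* We may assume that $r_m\ne0$ and that the set $\Gamma$ of the $m$ selected atoms differs from $\Lambda$. Put $q=|\Gamma\setminus\Lambda|=|\Lambda\setminus\Gamma|$. Let $B$ consist of the first $\min(p,q)$ selections outside $\Lambda$, so that $q\le(m/p)|B|$. The set $U=\Lambda\cup B$ has at most $m+p$ members. Write

$$s=f+\sum_{u\in U}x_u\varphi_u,\qquad\beta=\max_{\lambda\in\Lambda\setminus\Gamma}|x_\lambda|,$$

where $f$ is orthogonal to the atoms in $U$.

Consider the step that selects some $\gamma\in B$. All earlier selections lie in $U$. The residual is therefore $r=f+\sum_{u\in U}c_u\varphi_u$, with $c_u=x_u$ whenever $u$ has not yet been selected. In particular, $c_\gamma=x_\gamma$ and $t=\max_u|c_u|\ge\beta$. As in (5),

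$$(1-\eta)\,t\le\max_{u\in U}|\langle r,\varphi_u\rangle|\le|\langle r,\varphi_\gamma\rangle|\le|x_\gamma|+\eta t .$$

Hence $|x_\gamma|\ge(1-2\eta)\beta$ for every $\gamma\in B$.

For any coefficients $h$ on $U$, expanding the square and using $2|h_uh_{u'}|\le|h_u|^2+|h_{u'}|^2$ gives

$$(1-\eta)\|h\|_2^2\le\Big\|\sum_{u\in U}h_u\varphi_u\Big\|_2^2\le(1+\eta)\|h\|_2^2 .$$

Since $a_{\rm opt}$ uses no atom of $B$,

$$\varepsilon^2\ge\|f\|_2^2+(1-\eta)(1-2\eta)^2|B|\,\beta^2 .$$

Since $a_m$ approximates $s$ at least as well as $\sum_{u\in U\cap\Gamma}x_u\varphi_u$,

$$\|r_m\|_2^2\le\|f\|_2^2+(1+\eta)\,q\,\beta^2 .$$

The factor in (6) is at least one, and $q\le(m/p)|B|$. Comparing the last two displays term by term proves (6). □

*Corollary 4.5:* If $\mu_1(m)\le\frac13$, then $\|r_m\|_2\le17\varepsilon$. If $\mu_1(m)\le\frac1{20}$, then $\|r_m\|_2\le\sqrt2\,\varepsilon$.

*Proof:* For $n\ge m$, the $m$ largest of $n$ nonnegative numbers carry at least the fraction $m/n$ of their sum. Hence $\mu_1(n)\le(n/m)\mu_1(m)$. In the first case, take $p=\lceil m/6\rceil$ and $\eta=\frac7{18}$. The factor in (6) is then at most $6\cdot\frac{25}{11}\cdot\frac{81}4<17^2$. In the second case, take $p=m$ and $\eta=\frac1{10}$. The factor is $\frac{11}9\cdot\frac{25}{16}<2$. □
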